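# The Exact Error Exponent of Dendrogram Model Selection for Gaussian-gated Gaussian Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a mixture of experts (MoE) requires choosing the number of experts. The dendrogram selection criterion (DSC) of Thai et al. makes this choice from one overfitted model. It merges the fitted experts and adds the merge height to $\omega_N$ times the average log-likelihood. The existing guarantee is consistency, for weights $\omega_N$ that diverge more slowly than a power of the sample size $N$ no larger than $1/8$. We determine the error probability. With moment-preserving merges it is $\exp(-\Theta(N/\omega_N))$ whenever $1\ll\omega_N\ll N/\log\log N$, and this range cannot be enlarged in general. If the likelihood at each level is evaluated after one Fisher scoring step, the error probability is $\exp\{-(\mathsf h_0+o(1))N/\omega_N\}$, where $\mathsf h_0$ is the first merge height of the true mixing measure. No equally sensitive selector has a better exponent. The same constant gives the exact Kullback–Leibler radius of robustness to misspecification, and the selected estimator is asymptotically efficient. The results allow multivariate responses and arbitrarily small fitted weights.

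## 1 Introduction

**Mixture of experts (MoE) models.** An MoE combines several regression models through covariate-dependent gates [11]. In the Gaussian-gated Gaussian MoE (GGMoE) [12], both the gates and the experts are Gaussian. Criteria such as BIC select the number $K_0$ of experts by fitting every candidate size. A dendrogram method fits one model with $K>K_0$ experts and obtains the smaller models by merging.

**Related work on model selection in MoE models.** Dendrograms of mixing measures were introduced by Do et al. [2]. The closest work to ours is that of Thai et al. [1], who adapted them to GGMoE models. Their Theorem 4 states the rate $(\log N/N)^{1/2}$ along the dendrogram. Their Theorem 6 states that DSC is consistent when
$$1\ll\omega_N\ll (N/\log N)^{1/(2\bar r)}.$$
The proof assumes a positive lower bound on the fitted weights and bounds the error probability by $O(1/\log N)$. By Zhang and Zhang [5], $\bar r$ is twice the size of the largest Voronoi cell, so the range shrinks as overfitting increases. The method has since been carried over to softmax gates [3, 4]. Nguyen et al. [6] prove inverse bounds for unmerged Gaussian mixtures without a lower bound on the fitted weights.

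Error probabilities have been studied for other selectors. Chambaz [7] analysed penalized likelihood through large and moderate deviations. He also showed that a selector consistent at every mixture cannot have an exponentially small overestimation probability. Moment-based selectors have subexponential error bounds [8], and Gassiat and Naulet [9] obtain minimax error rates for separated location mixtures with known covariance. For location mixtures, $\log\log N$ is the smallest order of penalty giving strong consistency [10]. To our knowledge, the error exponent has not been determined for any dendrogram criterion.

**Main contributions.** Our main result, Theorem 3, strengthens Theorem 6 of [1]. The table compares the guarantees.

| | Thai et al. [1] | This paper |
|---|---|---|
| Error probability | tends to $0$ | $e^{-\Theta(N/\omega_N)}$, and $e^{-(\mathsf h_0+o(1))N/\omega_N}$ with scoring |
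| Upper limit for $\omega_N$ | $(N/\log N)^{1/(2\bar r)}$ | $N/\log\log N$, sharp |
| Parameter rate | $(\log N/N)^{1/2}$ | $(\log\log N/N)^{1/2}$, and efficient with scoring |
| Fitted weights | bounded below | unrestricted |
| Misspecification | left open | radius $\mathsf h_0/\omega_N$ with scoring, sharp |

For the choice $\omega_N=\log N$ recommended in [1], the error probability is $\exp(-\Theta(N/\log N))$. That of BIC is at least a negative power of $N$.

These results use a corrected merge rule, because the rule printed in [1] violates the inverse bound stated there (Section 3.2). Proposition 5 gives a weaker bound for the printed rule, which still improves Theorem 6 of [1].

**Organization.** Section 2 fixes the model, Section 3 states the results, and Section 4 discusses their limits. The supplement contains the proofs.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $|\cdot|$ for Euclidean and Frobenius norms. The relation $a_N\ll b_N$ means $a_N/b_N\to0$. Total variation, Kullback–Leibler divergence and the Wasserstein distance are $\mathrm{TV}$, $\mathrm{KL}$ and $W_1$. The squared Hellinger distance is $\mathrm H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. Positive constants $c,C$ may change between lines and depend only on $G_0$, $\Theta$ and $K$.

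## 2 Background

**GGMoE models.** Let $z=(x,y)\in\mathbb R^{D}\times\mathbb R^{D'}$ and $d=D+D'\ge2$. An expert with parameter $\theta=(\mathbf c,\Gamma,\mathbf a,\mathbf b,\sigma)$, where $\Gamma$ and $\sigma$ are positive definite, has joint density
$$\phi_\theta(z)=\mathcal N(x;\mathbf c,\Gamma)\,\mathcal N(y;\mathbf ax+\mathbf b,\sigma).$$
This is the Gaussian density with
$$\mu=\begin{pmatrix}\mathbf c\\ \mathbf a\mathbf c+\mathbf b\end{pmatrix},\qquad 
\Sigma=\begin{pmatrix}\Gamma&\Gamma\mathbf a^\top\\ \mathbf a\Gamma&\sigma+\mathbf a\Gamma\mathbf a^\top\end{pmatrix}.$$
The map $\theta\mapsto(\mu,\Sigma)$ is a diffeomorphism onto the set of all nondegenerate Gaussian parameters, and we use both descriptions. A mixing measure $G=\sum_\ell\pi_\ell\delta_{\theta_\ell}$ has density $p_G=\sum_\ell\pi_\ell\phi_{\theta_\ell}$.

Fix a compact parameter set $\Theta$. Let $\mathcal O_k$ be the set of mixing measures with at most $k$ atoms in $\Theta$. Let $\mathcal E_k$ be the set of those with exactly $k$ distinct atoms, all in the interior of $\Theta$. Unless stated otherwise, $Z_1,\dots,Z_N$ are i.i.d. from $p_0=p_{G_0}$, where $G_0\in\mathcal E_{K_0}$ and $N\ge3$. Their law is $\mathbb P_0$.

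**Maximum likelihood estimation.** Fix $K>K_0$ and put $\bar l_N(G)=N^{-1}\sum_n\log p_G(Z_n)$. The estimator $\widehat G_N$ is any measurable maximizer of $\bar l_N$ over $\mathcal O_K$.

## 3 Dendrogram Selection Criterion for GGMoEs

### 3.1 Merging of Experts and the Dendrogram

Write $G\in\mathcal O_K$ as a list $G^{(K)}$ of $K$ atoms with positive weights, repeating a location if necessary. We use the dissimilarity of [1]:
$$\mathsf d(\pi\delta_\theta,\pi'\delta_{\theta'})=\frac{\pi\pi'}{\pi+\pi'}\,\rho(\theta,\theta'),$$
$$\rho(\theta,\theta')=|\mathbf c-\mathbf c'|^2+|\Gamma-\Gamma'|+|\mathbf a-\mathbf a'|+|\mathbf b-\mathbf b'|^2+|\sigma-\sigma'|.$$
The height $\mathsf h^{(\kappa)}(G)$ is the smallest dissimilarity between two atoms of $G^{(\kappa)}$. To form $G^{(\kappa-1)}$, replace a minimizing pair by the atom $\pi_*\delta_{\theta_*}$ defined by
$$\pi_*\Psi(\theta_*)=\pi\Psi(\theta)+\pi'\Psi(\theta'),\qquad \Psi(\theta)=(1,\ \mu,\ \Sigma+\mu\mu^\top).\tag{1}$$
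This is the classical moment-preserving merge, used for Gaussian mixtures in [2], applied here to the joint law of $(x,y)$. Ties are broken by any measurable rule.

The range of $\Psi$ is convex, so all merged atoms lie in the compact set $\bar\Theta=\Psi^{-1}(\operatorname{conv}\Psi(\Theta))$. We write $\bar{\mathcal O}_k$ for the analogue of $\mathcal O_k$ over $\bar\Theta$. We set $\mathsf h^{(1)}=1$, so that one expert is also a candidate.

The constant in our main theorem is $\mathsf h_0$, the smallest dissimilarity between two atoms of $G_0$. When $K_0=1$, we put $\mathsf h_0=1$.

### 3.2 An Inverse Bound for the Merged Parameters

A list with $\kappa$ atoms has coordinates $\xi=(\pi_1,\dots,\pi_{\kappa-1},\theta_1,\dots,\theta_\kappa)$, counting only the free entries of symmetric matrices. Put $\xi_0=\xi(G_0)$. Lists with $K_0$ atoms are labelled so as to minimize $|\xi-\xi_0|$.

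**Theorem 1.** *For $K\ge K_0$ and every $G\in\mathcal O_K$,*
$$|\xi(G^{(K_0)})-\xi_0|\le C\,\mathrm{TV}(p_G,p_0).$$
*As $\mathrm{TV}(p_G,p_0)\to0$, we have $\mathsf h^{(K_0)}(G)\to\mathsf h_0$ and $\mathsf h^{(\kappa)}(G)\to0$ for all $\kappa>K_0$.*

If the closest pair is unique at each level of the dendrogram of $G_0$, the bound passes to the lower levels and their heights, because (1) and $\mathsf d$ are locally Lipschitz.

**Why the merge rule is changed.** Take $D=D'=1$ and one true expert $(0,\Gamma,0,0,1)$ with $\Gamma\neq1$. Write $\Sigma_0=\operatorname{diag}(\Gamma,1)$ and $v=(1,1)^\top$. Split the expert equally into $\mathcal N(\pm sv,\Sigma_0-s^2vv^\top)$.

The split multiplies the characteristic function at $w$ by $\cos(sv^\top w)e^{s^2(v^\top w)^2/2}=1+O(s^4)$. The density is a smooth $L^1$-valued function of $s$, so its first three derivatives vanish at $0$ and the TV distance is $O(s^4)$. Rule (1) recovers the true expert exactly. Algorithm 1 of [1] instead returns the slope
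$$\frac{s^2(\Gamma-1)}{\Gamma-s^2}.$$
The absolute value of this slope is also a term of the Voronoi loss in [1]. Thus Theorem 2 of [1] fails as stated. Adding unsplit experts gives examples with $K_0\ge2$.

### 3.3 Asymptotic Properties of the Dendrogram

Let $\widehat G_N^{(\kappa)}$ and $\mathsf h_N^{(\kappa)}$ be the levels and heights of the dendrogram of $\widehat G_N$. Let $I(\xi)$ denote Fisher information. At $\xi=\xi(\widehat G_N^{(\kappa)})$, compute
$$\xi^+=\xi+I(\xi)^{-1}\nabla\bar l_N(\xi).$$
Accept this step if $I(\xi)$ is invertible, $\xi^+$ has positive weights and atoms in $\Theta$, and the likelihood does not decrease. Otherwise keep $\xi$. Call the result $\widetilde G_N^{(\kappa)}$. The tree and its heights are left unchanged.

**Theorem 2.** *For all $t\ge0$,*
$$\mathbb P_0\Big(|\xi(\widehat G_N^{(K_0)})-\xi_0|>C\sqrt{(\log\log N+t)/N}\Big)\le Ce^{-t}.$$
*Moreover, $\sqrt N\,(\xi(\widetilde G_N^{(K_0)})-\xi_0)$ converges in law to $\mathcal N(0,I(\xi_0)^{-1})$.*

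### 3.4 Model Selection via DSC

For a weight $\omega>0$, define
$$\mathrm{DSC}_N^{(\kappa)}=-\big(\mathsf h_N^{(\kappa)}+\omega\,\bar l_N^{(\kappa)}\big),\qquad \widehat K_N\in\arg\min_{\kappa\in[K]}\mathrm{DSC}_N^{(\kappa)}.$$
The *plain* version takes $\bar l_N^{(\kappa)}=\bar l_N(\widehat G_N^{(\kappa)})$, as in [1]. The *scored* version takes $\bar l_N^{(\kappa)}=\bar l_N(\widetilde G_N^{(\kappa)})$. The relevant range of weights is
$$1\ll\omega_N\ll N/\log\log N.\tag{2}$$

Call $\Theta$ *wide* if its interior contains two points $(\mu,\Sigma)$ and $(\mu,\Sigma+ww^\top)$ with $w^\top\Sigma^{-1}w=1$. For a scalar response, it suffices that some interior expert remains interior when its noise variance is doubled.

**Theorem 3 (main result).**

*(a) There is a constant $\omega_0$ such that both versions satisfy, for every $N\ge3$,*
$$\mathbb P_0(\widehat K_N>K_0)\le C(\log N)^Ce^{-cN/(1+\omega)}\quad\text{for all }\omega>0,$$
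$$\mathbb P_0(\widehat K_N<K_0)\le Ce^{-cN}\quad\text{for all }\omega\ge\omega_0.$$

*(b) Under (2), the scored version satisfies*
$$\lim_{N\to\infty}\frac{\omega_N}{N}\log\mathbb P_0(\widehat K_N\ne K_0)=-\mathsf h_0 .$$
*For the plain version, all limit points of this sequence lie in $[-\mathsf h_0,-c]$.*

*(c) Suppose that $K\ge3$ and $\Theta$ is wide. Either version is consistent at every $G_0\in\mathcal E_1\cup\dots\cup\mathcal E_{K-1}$ if and only if (2) holds.*

By Theorems 2 and 3, under (2) the estimator $\widetilde G_N^{(\widehat K_N)}$ attains the efficiency bound of the model in which $K_0$ is known.

**Robustness and optimality.** Call a sequence of densities $(q_N)$ an *$a$-perturbation* of $p_0$ if
$$\omega_N\,\mathrm{KL}(q_N\|p_0)\to a\qquad\text{and}\qquad \operatorname{Var}_{q_N}\log(q_N/p_0)=o(N/\omega_N^2).$$
The densities $q_N$ need not be mixtures.

**Theorem 4.**

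*(a) Fix $\omega\ge\omega_0$. If the data are i.i.d. from any density $q$ with $\mathrm{KL}(q\|p_0)<c/(1+\omega)$, both versions return $K_0$ with probability tending to one.*

*(b) Assume (2). Under i.i.d. sampling from any $a$-perturbation with $a<\mathsf h_0$, the scored version returns $K_0$ with probability tending to one. For every $a>\mathsf h_0$, there is an $a$-perturbation with $K_0+1$ experts under which both versions exceed $K_0$ with probability tending to one.*

*(c) Assume (2). Let $\check K_N$ be any selector that exceeds $K_0$ with probability bounded away from zero under each of the latter perturbations. Then*
$$\liminf_{N\to\infty}\frac{\omega_N}{N}\log\mathbb P_0(\check K_N>K_0)\ge-\mathsf h_0.$$

The last result concerns the procedure exactly as printed in [1].

**Proposition 5.** *Let $K_0\ge2$ and $M=K-K_0+1$. With the merge rule of [1] in place of (1), the plain criterion satisfies*
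$$\mathbb P_0(\widehat K_N\ne K_0)\le C(\log N)^C\exp(-cN/\omega^{2M})\qquad\text{for all }\omega\ge C.$$
*The same holds if level $1$ is excluded from the minimization.*

## 4 Conclusion, Limitations and Perspectives

The ratio $\mathsf h_0/\omega_N$ is both the error exponent per observation and the robustness radius of the scored criterion. Its small error probability therefore has a cost: a real additional expert within that radius is ignored.

For the plain criterion we determine the order of the exponent but not its constant. We prove only that the overfitted heights vanish, since their rates are not needed. The results fix $K$, $d$ and $G_0$, and they concern a global likelihood maximizer. We report no simulations. Extending the analysis to the output of EM remains open.

# Supplementary Materials

## A Technical Challenges and Sources of the Methods

Two difficulties must be resolved. Without a lower bound on the weights, light atoms can lie anywhere and can be merged across Voronoi cells. In addition, $\phi_\theta/p_0$ need not be square integrable under $p_0$, so the overfitted likelihood need not have a quadratic expansion. We handle both through a differential equation for sums of Gaussian functions (Lemma 7).

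Several ideas are borrowed. The Noetherian argument in Lemma 7 follows the Bautin ideal method [13], and Belkin and Sinha [14] used Hilbert's basis theorem for Gaussian mixtures. Localizing an empirical process through its envelope follows [15]. The scoring step is Le Cam's one-step construction. The changes of measure are versions of Stein's lemma, as in [7]. The last construction in Section C.6 combines Hartigan's nearly orthogonal scores [16] with Ingster's second moment method.

## B Recap of Known Results

Write $P_0f=\int fp_0$ and $P_Nf=N^{-1}\sum_nf(Z_n)$.

**Fact A** ([17, 18]; [19, Theorems 2.6.7 and 2.14.1]). Consider functions of $z$ given by one formula with finitely many real parameters, using arithmetic operations, exponentials, square roots and comparisons. They form a VC-subgraph class, since they are definable in the o-minimal real exponential field. Let $\mathcal F$ be a subclass with envelope $E$. For any probability measure $\nu$ and $0<\epsilon<1$, it has an $\epsilon\|E\|_{L^2(\nu)}$-net in $L^2(\nu)$ with at most $(C/\epsilon)^C$ elements of $\mathcal F$. Also,
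$$X=\sup_{f\in\mathcal F}|N(P_N-P_0)f|\quad\text{satisfies}\quad \mathbb EX\le C\sqrt{NP_0E^2}.$$
Here $C$ depends only on the formula.

**Fact B** (Talagrand's inequality [20]). If $E$ is bounded, then with probability at least $1-e^{-\lambda}$,
$$X\le2\,\mathbb EX+C\sqrt{\lambda NP_0E^2}+C\lambda\|E\|_\infty .$$

Our classes depend continuously on their parameters, so these suprema reduce to countable ones.

**Fact C** ([6, Theorem 6.4(i)]). If $K_0\ge2$ and $M=K-K_0+1$, every $G\in\mathcal O_K$ satisfies $W_1(G,G_0)\le C\,\mathrm H(p_G,p_0)^{1/(2M)}$.

Fact C is used only for Proposition 5.

## C Proofs of Main Results

Throughout, $\mathrm H(G)=\mathrm H(p_G,p_0)$ and $L_N(G)=\sum_n\log(p_G/p_0)(Z_n)$. For either version of DSC, put $L^{(\kappa)}=N(\bar l_N^{(\kappa)}-\bar l_N(G_0))$. Then
$$L^{(K)}\ge L_N(\widehat G_N)\ge0,\qquad L^{(\kappa)}\le\sup_{\bar{\mathcal O}_\kappa}L_N .$$

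### C.1 Preliminaries on Sums of Gaussian Functions

**Lemma 6.** *If $\vartheta_1,\dots,\vartheta_J$ are distinct and polynomials $T_j$ satisfy $\sum_jT_j\phi_{\vartheta_j}=0$, then all $T_j$ vanish.*

*Proof.* Restrict to a generic line $z=sv$. The nonzero $T_j$ remain nonzero, and the quadratics $\log\phi_{\vartheta_j}(sv)$ have nonconstant pairwise differences. If some $T_j$ is nonzero, one term therefore dominates all the others as $s\to\infty$, a contradiction. ∎

Fix $n$ and $B$. For $\eta\le B$, let $\mathcal F_\eta$ consist of the functions $F=\sum_{\ell=1}^nw_\ell e^{q_\ell}$ on $\mathbb R^d$. Here the $w_\ell$ are arbitrary real numbers. Each $q_\ell$ is a real polynomial of degree at most two, with $q_\ell(0)=0$ and coefficients bounded by $\eta$.

**Lemma 7.** *There are $m$ and $C$, depending only on $n,d,B$, with the following properties. Let $T_F$ be the Taylor polynomial of $F$ at $0$ of degree $m-1$, and let $[F]$ be the norm of its coefficient vector.*

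*(a) Every $F\in\mathcal F_\eta$ satisfies $|F(z)|\le C[F]\exp\{C(|z|+\eta|z|^2)\}$.*

*(b) If $F_i\in\mathcal F_{\eta_i}$, $\eta_i\to0$ and $T_{F_i}\to T$, then $F_i\to T$ pointwise.*

*(c) Every $F\in\mathcal F_B$ satisfies $[F]^2\le C\int_{|z|\le1}F^2$.*

*Proof.* Let $R_j(a,b)=\partial_s^je^{as+bs^2/2}|_{s=0}$. This polynomial is homogeneous of degree $j$ when $a$ has degree one and $b$ has degree two. It satisfies
$$\partial_s^je^{as+bs^2/2}=R_j(a+bs,b)\,e^{as+bs^2/2}.$$
Now let $a,b\in\mathbb R^n$ and $\mathbf R_j=(R_j(a_\ell,b_\ell))_{\ell\le n}\in\mathbb R[a,b]^n$. This module is Noetherian, so for some $m\ge1$,
$$\mathbf R_m=\sum_{j<m}\gamma_j\mathbf R_j$$
with scalar polynomials $\gamma_j$. Taking homogeneous parts, we may assume that $\gamma_j$ is homogeneous of degree $m-j$. In particular $\gamma_j(0,0)=0$.

For a unit vector $v$, write $q_\ell(sv)=a_\ell s+b_\ell s^2/2$. Then $f(s)=F(sv)$ solves
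$$f^{(m)}(s)=\sum_{j<m}\gamma_j(a+sb,b)\,f^{(j)}(s).\tag{3}$$
The coefficients do not involve the weights $w_\ell$, and $T_F$ determines the initial data.

(a) On $[0,S]$ we have $|\gamma_j(a+sb,b)|\le C\beta^{m-j}$, where $\beta=1+\eta S$. The vector $Y=(f^{(j)}/\beta^j)_{j<m}$ thus satisfies $|Y'|\le C\beta|Y|$ and $|Y(0)|\le C[F]$. Grönwall's inequality gives $|f(S)|\le C[F]e^{C\beta S}$.

(b) Solutions of (3) depend continuously on the coefficients and the initial data. The limiting equation is $f^{(m)}=0$.

(c) Otherwise there are $F_i$ with $[F_i]=1$ and $\int_{|z|\le1}F_i^2\to0$. Along a subsequence the exponents converge and $T_{F_i}\to T\ne0$. For almost every $v$, the functions $F_i(sv)$ then converge to a solution of (3) with nonzero initial data. Such a solution does not vanish identically on $[0,1]$. Fatou's lemma in polar coordinates gives a contradiction. ∎

**Lemma 8.** *For all $G,G'\in\bar{\mathcal O}_K$ and $z\in\mathbb R^d$,*
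$$(\sqrt{p_G}-\sqrt{p_{G'}})^2(z)\le C(1+|z|)^d\int_{|z'-z|\le1}(\sqrt{p_G}-\sqrt{p_{G'}})^2(z')\,dz'.$$

*Proof.* Put $\beta=1/(1+|z|)$. Then $\phi_\theta(z+\beta v)=\phi_\theta(z)e^{q(v)}$, where the quadratic $q$ has coefficients bounded uniformly in $z$ and $\theta\in\bar\Theta$. Lemma 7(c), applied to $v\mapsto(p_G-p_{G'})(z+\beta v)$, gives
$$(p_G-p_{G'})^2(z)\le C\beta^{-d}\int_{|z'-z|\le\beta}(p_G-p_{G'})^2.$$
Divide by $(\sqrt{p_G}+\sqrt{p_{G'}})^2$, which varies by a bounded factor on this ball. ∎

### C.2 Proof of Theorem 1

Take any $G_i\in\mathcal O_K$ and positive $\epsilon_i\to0$ with $\mathrm{TV}(p_{G_i},p_0)\le\epsilon_i$. We show that, along a subsequence, the parameter error is $O(\epsilon_i)$ and the overfitted heights vanish.

This suffices. If the bounded errors $e_i$ satisfied $e_i>i\,\mathrm{TV}(p_{G_i},p_0)$, the choice $\epsilon_i=e_i/i$ would give a contradiction. The convergence of $\mathsf h^{(K_0)}$ follows by continuity.

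Pass to a subsequence along which all weights and locations converge and the pattern of merges is constant. We often suppress $i$. Let $\vartheta_1,\dots,\vartheta_{K_0}$ be the true locations, and let $\vartheta_j$, $j>K_0$, be the other distinct limits. Put $\pi_j^0=0$ for $j>K_0$, and let $V_j=\{\ell:\theta_\ell\to\vartheta_j\}$.

**Step 1: moments of each cluster.** We have $p_{G_i}-p_0=\sum_j\phi_{\vartheta_j}F_j$, where
$$F_j=\sum_{\ell\in V_j}\pi_\ell\,\phi_{\theta_\ell}/\phi_{\vartheta_j}-\pi_j^0 .$$
These functions belong to $\mathcal F_{\eta_i}$, with $n=K+1$ and $\eta_i\to0$. Let $U_i=\max_j[F_j]$.

Suppose that $U_i/\epsilon_i\to\infty$ along a subsequence. By Lemma 7(b), along a further subsequence the functions $F_j/U_i$ converge pointwise to polynomials $T_j$, not all zero. Fatou's lemma gives $\sum_jT_j\phi_{\vartheta_j}=0$, contradicting Lemma 6.

Hence $U_i=O(\epsilon_i)$. Lemma 7(a) now yields $\int(1+|z|^2)\phi_{\vartheta_j}|F_j|=O(\epsilon_i)$, so
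$$\sum_{\ell\in V_j}\pi_\ell\Psi(\theta_\ell)=\pi_j^0\Psi(\vartheta_j)+O(\epsilon_i)\qquad\text{for every }j.\tag{4}$$

**Step 2: the greedy merges respect the clusters.** Along a further subsequence, each original atom, or leaf, is either *light*, with $\pi_\ell=O(\epsilon_i)$, or *heavy*, with $\pi_\ell/\epsilon_i\to\infty$. By (4), every leaf in $V_j$ with $j>K_0$ is light.

Say that a node of the tree has *type $j$* if it contains a heavy leaf and all its heavy leaves lie in $V_j$. The location of such a node tends to $\vartheta_j$. We claim that at every level $\kappa\ge K_0$, each node containing a heavy leaf has a type.

The claim holds at level $K$. Assume it at a level $\kappa>K_0$. For each $j\le K_0$, (4) provides a node of type $j$ with positive limiting weight. Fix one and call it the anchor of type $j$. Since $\kappa>K_0$, some node is not an anchor. Either its weight tends to zero or its location has the same limit as an anchor. In both cases $\mathsf h^{(\kappa)}\to0$.

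Suppose that the merged pair has two different types. Let $w$ be the smaller of its two weights, which along a subsequence always belongs to the same node. Then $\mathsf h^{(\kappa)}\ge cw$, so $w\to0$ and this node is not an anchor. Its dissimilarity to the anchor of its own type is $o(w)$, contradicting minimality. This proves the claim.

At level $K_0$ there is therefore exactly one node of each type. The leaf set of the node of type $j$ differs from $V_j$ only by light leaves. By (1) and (4), this node satisfies $\pi\Psi(\theta)=\pi_j^0\Psi(\vartheta_j)+O(\epsilon_i)$. Since $\pi_j^0>0$ and $\Psi^{-1}$ is smooth, the theorem follows. ∎

### C.3 Deviation Bounds for the Overfitted Likelihood

The exact exponent depends on the coefficient one in the exponential of (6).

**Lemma 9.** *For all $t\ge1$,*
$$\mathbb P_0\Big(\sup_{G\in\bar{\mathcal O}_K:\,N\mathrm H^2(G)\ge t}L_N(G)\ge-t\Big)\le C(t+\log N)^Ce^{-t/2},\tag{5}$$
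$$\mathbb P_0\Big(\sup_{G\in\bar{\mathcal O}_K}L_N(G)\ge t\Big)\le C(t+\log N)^Ce^{-t}.\tag{6}$$

*Proof.* Fix $\lambda\ge2\log N$ and a nonempty set $\mathcal A\subset\{G\in\bar{\mathcal O}_K:N\mathrm H^2(G)\le\lambda\}$.

**Step 1: a net of size polynomial in $\lambda$.** Let $\mathcal Z=\{|z|^2\le C_1\lambda\}$, with $C_1$ so large that every $p_G$ gives $\mathcal Z^c$ mass at most $e^{-2\lambda}$. The sample lies in $\mathcal Z$ with probability at least $1-e^{-\lambda}$.

Let $\nu$ be the uniform law on the unit neighbourhood $\mathcal Z'$ of $\mathcal Z$. By Lemma 8, a sufficiently large fixed power $\Lambda=\lambda^{C_2}\ge\lambda$ satisfies $\operatorname{vol}(\mathcal Z)\le\Lambda$ and, for $G,G'\in\mathcal A$,
$$\sup_{\mathcal Z'}|\sqrt{p_G}-\sqrt{p_0}|\le\frac{\Lambda}{\sqrt N},\qquad 
\sup_{\mathcal Z}|\sqrt{p_G}-\sqrt{p_{G'}}|\le\Lambda\|\sqrt{p_G}-\sqrt{p_{G'}}\|_{L^2(\nu)}.$$
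Apply Fact A to the functions $\sqrt{p_G}-\sqrt{p_0}$ on $\mathcal Z'$, with $\epsilon=\Lambda^{-12}$. We obtain a set $\mathcal A'\subset\mathcal A$ of size at most $\lambda^C$ such that each $G\in\mathcal A$ has a neighbour $G'\in\mathcal A'$ with
$$\sup_{\mathcal Z}|\sqrt{p_G}-\sqrt{p_{G'}}|\le\Lambda^{-10}N^{-1/2}.$$

**Step 2: moving to the net costs a constant.** Put $\tau=\Lambda^{-2}N^{-1/2}$ and $s_G=\max(\sqrt{p_G},\tau)\mathbf 1_{\mathcal Z}$. Then $|\int s_G^2-1|\le1/N$. On $\mathcal Z$ we have
$$|s_G-\sqrt{p_0}|\le2\Lambda N^{-1/2},\qquad\sqrt{p_0}\le2\Lambda^3s_G,\qquad|p_0-s_G^2|\le6\Lambda^4N^{-1/2}s_G.$$

For neighbours $G,G'$, let $g=s_G^2/s_{G'}^2-1$ on $\mathcal Z$ and $g=0$ elsewhere. On $\mathcal Z$ we have $|g|\le3\Lambda^{-10}N^{-1/2}/s_{G'}$. Therefore
$$P_0g=\int(s_G^2-s_{G'}^2)+\int_{\mathcal Z}(p_0-s_{G'}^2)g\le\frac{2+18\Lambda^{-5}}{N}\le\frac3N.$$
These functions $g$ have the common envelope $E=6\Lambda^{-7}\min\{1,(Np_0)^{-1/2}\}\mathbf 1_{\mathcal Z}$, and $NP_0E^2\le36\Lambda^{-13}$. Facts A and B show that $\sup_g NP_Ng\le C$ with probability at least $1-e^{-\lambda}$.

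Since $\log(1+g)\le g$, outside an event of probability $2e^{-\lambda}$ we have
$$\sup_{\mathcal A}L_N\le C+\max_{G'\in\mathcal A'}\sum_n\log\frac{s_{G'}^2}{p_0}(Z_n).$$

**Step 3: Markov's inequality and peeling.** We know that $P_0(s_{G'}^2/p_0)\le1+1/N$. At points of $\mathcal Z$ where $\sqrt{p_{G'}}<\tau$, we have $\sqrt{p_0}\le2\Lambda N^{-1/2}$. Hence
$$P_0(s_{G'}/\sqrt{p_0})\le1-\mathrm H^2(G')+2/N.$$
Markov's inequality and a union bound give, for every real $u$,
$$\mathbb P_0\Big(\sup_{\mathcal A}L_N\ge u\Big)\le2e^{-\lambda}+\lambda^C\min\big\{e^{-u},\ e^{-u/2-N\inf_{\mathcal A}\mathrm H^2}\big\}.\tag{7}$$

For (5), put $t_j=2^jt$. Apply (7) to the shells $t_j\le N\mathrm H^2\le2t_j$, with $\lambda=2(t_j+\log N)$ and $u=-t_j$, and sum over $j\ge0$. For (6), use (5) at $2t$, and apply (7) to $\{N\mathrm H^2\le2t\}$ with $\lambda=2(t+\log N)$ and $u=t$. ∎

### C.4 Proof of Theorem 2

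Let $G_u$ have coordinates $\xi_0+u$. Put
$$S_u=\nabla_u\log p_{G_u},\qquad I=I(\xi_0),\qquad \Delta=I^{-1}P_NS_0,\qquad |u|_I^2=u^\top Iu.$$
The matrix $I$ is positive definite by Lemma 6. Write $\hat u=\xi(\widehat G_N^{(K_0)})-\xi_0$, and let $u^+$ denote the image of $u$ under the scoring step.

**Lemma 10.** *There is $r_0\in(0,1)$ such that the following holds for $r\le r_0$ and $t=Nr^2\ge1$. First, $\mathbb P_0(|\Delta|>r)\le Ce^{-ct}$. Second, put $\zeta=r^{1/2}+t^{-2}$. Outside an event of probability $Ct^C\exp(-ct\min\{t,r^{-1/2}\})$, uniformly in $|u|\le r$,*
$$L_N(G_u)=\tfrac N2\big(|\Delta|_I^2-|u-\Delta|_I^2\big)+O(t\zeta),\tag{8}$$
*and $u^+=\Delta+O(r\zeta)$ if also $|\Delta|\le r$.*

*Proof.* Near $u=0$, derivatives of $\log p_{G_u}$ of order $1\le j\le3$ are bounded by $C(1+|z|^{2j})$. Thus $P_0S_u=-Iu+O(|u|^2)$, and $I(\xi)$ is Lipschitz near $\xi_0$. Bernstein's inequality gives the bound on $\Delta$.

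Each coordinate $Y$ of $S_u-S_0$ is bounded both by $Cr(1+|z|^4)$ and by $C(1+|z|^2)$. Hence $P_0|Y|^k\le k!\,C^kr^2$ for $k\ge2$, and Bernstein's inequality gives
$$\mathbb P_0\big(|(P_N-P_0)Y|>r^{3/2}\big)\le2\exp(-ctr^{-1/2}).$$
Apply this on a net of $\{|u|\le r\}$ with mesh $rt^{-6}$ and size at most $Ct^C$.

The function $y\mapsto\exp\sqrt{1+cy}$ is convex on $[0,\infty)$, and $P_0\exp\sqrt{1+c|z|^4}<\infty$ for small $c$. Jensen's and Markov's inequalities give $\mathbb P_0(P_N|z|^4>t^4)\le Ce^{-ct^2}$. Outside this event, moving $u$ to the net changes $(P_N-P_0)S_u$ by at most $Crt^{-2}$. Consequently
$$P_NS_u=I(\Delta-u)+O(r\zeta)$$
uniformly. Integrating along the segment from $0$ to $u$ gives (8). Substituting into $u^+=u+I(\xi_0+u)^{-1}P_NS_u$ gives the last claim. ∎

*Proof of Theorem 2.* The first assertion follows from $L_N(\widehat G_N)\ge0$, (5), Theorem 1 and $\mathrm{TV}\le\sqrt2\,\mathrm H$.

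For the second, take $r=N^{-0.45}$ in Lemma 10. Then $r\zeta=o(N^{-1/2})$ and $t\zeta\to0$. With probability tending to one, $|\hat u|\le r$, and the point $\hat u^+=\Delta+o_P(N^{-1/2})$ is feasible and has norm at most $r$.

The retained point has likelihood at least that of $\hat u^+$. By (8), it too equals $\Delta+o_P(N^{-1/2})$. The central limit theorem for $\Delta$ finishes the proof. ∎

The same application of (8) shows that, for both versions,
$$L^{(K_0)}\le\tfrac N2|\Delta|_I^2+o_P(1)=O_P(1).\tag{9}$$

### C.5 Proof of Theorems 3(a), 3(b) and 4

Level $\kappa$ has a DSC value no larger than level $\kappa'$ exactly when
$$L^{(\kappa)}-L^{(\kappa')}\ge\frac N\omega\big(\mathsf h_N^{(\kappa')}-\mathsf h_N^{(\kappa)}\big).\tag{10}$$

**Step 1: underestimation.** Let $K_0\ge2$. Compactness and Lemma 6 give $\beta=\min_{\bar{\mathcal O}_{K_0-1}}\mathrm H^2>0$. All heights are bounded by a constant $\bar{\mathsf h}$. Put $\omega_0=\bar{\mathsf h}/\beta$.

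If $\omega\ge\omega_0$ and $\widehat K_N=\kappa<K_0$, then (10) with $\kappa'=K$ gives $L^{(\kappa)}\ge-N\beta$. By (5), this has probability at most $Ce^{-cN}$.

**Step 2: overestimation.** Put $r=r_1/\sqrt{1+\omega}$ for a small constant $r_1$, and let $t=Nr^2$. We may assume $t\ge1$, since otherwise the claimed bound is trivial. By Lemma 9, outside an event of probability $C(\log N)^Ce^{-ct}$,
$$\mathrm H(\widehat G_N)\le r,\qquad\sup_{\bar{\mathcal O}_K}L_N\le t.\tag{11}$$
Theorem 1 then gives $|\hat u|\le C_3r$, with $C_3\ge1$. For small $r_1$ it also gives $\mathsf h_N^{(K_0)}-\mathsf h_N^{(\kappa)}\ge\mathsf h_0/2$ for all $\kappa>K_0$.

Apply Lemma 10 at radius $C_3r$. Outside a further event of probability $Ce^{-ct}$, we get $L^{(K_0)}\ge-C_4t$, where $C_4$ does not depend on $r_1$. Therefore
$$\frac\omega N\big(L^{(\kappa)}-L^{(K_0)}\big)\le(1+C_4)r_1^2<\mathsf h_0/2$$
when $r_1$ is small. By (10), no $\kappa>K_0$ is selected. This proves Theorem 3(a).

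**Step 3: the sharp upper bound.** Assume (2), and now put $r=\omega_N^{-1/2}$ and $t=N/\omega_N$. Then $r\to0$, $t=o(N)$ and $(t+\log N)^C=e^{o(t)}$.

Fix $A>0$. By (5), Theorem 1 and Lemma 10, there are a constant $R=R(A)$ and events $\Omega_N$ with $\mathbb P_0(\Omega_N^c)\le e^{-At}$ for large $N$, on which the following hold:

1. Every $G\in\mathcal O_K$ with $L_N(G)\ge0$ has $\mathrm H(G)\le2\sqrt A\,r$.
2. Both $|\hat u|$ and $|\Delta|$ are at most $Rr$, and $\hat u^+=\Delta+o(r)$.
3. Expansion (8) holds on $|u|\le2Rr$ with remainder $o(t)$.
4. $\mathsf h_N^{(K_0)}=\mathsf h_0+o(1)$, and $\mathsf h_N^{(\kappa)}=o(1)$ for $\kappa>K_0$.

All remainders are uniform on $\Omega_N$. On this event $\hat u^+$ is feasible for large $N$, so the scored version has $L^{(K_0)}\ge-o(t)$. By (10), overestimation then forces
$$\sup_{\bar{\mathcal O}_K}L_N\ge(\mathsf h_0-o(1))t.$$
Taking $A>\mathsf h_0$ and using (6) and Step 1, we obtain for the scored version
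$$\mathbb P_0(\widehat K_N\ne K_0)\le e^{-(\mathsf h_0-o(1))t}.\tag{12}$$

**Step 4: change of measure.** Let $\mathbb Q_N$ be the law of an i.i.d. sample from an $a$-perturbation. Chebyshev's inequality gives $t^{-1}\log(d\mathbb Q_N/d\mathbb P_0)\to a$ in $\mathbb Q_N$-probability. Hence, for any $\eta>0$ and any events $B_N$,
$$\mathbb Q_N(B_N)\le e^{(a+\eta)t}\,\mathbb P_0(B_N)+o(1).\tag{13}$$
Together with (12), this proves the first part of Theorem 4(b).

For a fixed density $q$ with finite divergence, the law of large numbers similarly gives
$$\mathbb P_q(B_N)\le e^{N(\mathrm{KL}(q\|p_0)+\eta)}\,\mathbb P_0(B_N)+o(1).\tag{14}$$
Together with Theorem 3(a), this proves Theorem 4(a).

**Step 5: the least favourable perturbation.** Choose an interior point $\theta_*$ that is not a true atom. Take it close enough to a true atom that $f=\phi_{\theta_*}/p_0-1$ lies in $L^3(P_0)$. Put $v=I^{-1}P_0(fS_0)$ and $f_\perp=f-v^\top S_0$. Then $P_0(f_\perp S_0)=0$, and $f_\perp\ne0$ by Lemma 6.

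For small $s>0$, let
$$F_s=(1-s)\,G_{-sv}+s\,\delta_{\theta_*}\in\mathcal E_{K_0+1}.$$
Second derivatives of $p_{G_u}/p_0$ are bounded by $C(1+|z|^4)e^{C|u|(1+|z|^2)}$. Thus
$$p_{F_s}/p_0=1+sf_\perp+O(s^2)\quad\text{in }L^3(P_0).$$
For all $y>-1$ we have $(1+y)\log(1+y)=y+y^2/2+O(|y|^3)$ and $(1+y)\log^2(1+y)\le y^2$. It follows that
$$\mathrm{KL}(p_{F_s}\|p_0)\sim\tfrac12s^2P_0f_\perp^2,\qquad\operatorname{Var}_{p_{F_s}}\log\frac{p_{F_s}}{p_0}=O(s^2),\qquad\int S_0\,p_{F_s}=O(s^2).$$

For $a>0$, choose $s_N=r\sqrt{2a/P_0f_\perp^2}$. Then $q_N=p_{F_{s_N}}$ is an $a$-perturbation. Under $\mathbb Q_N$,
$$\Delta=O_P(r^2+N^{-1/2})=o_P(r).$$
Take $A>a$ in Step 3. By (13), $\mathbb Q_N(\Omega_N)\to1$. Hence, under $\mathbb Q_N$, both versions satisfy
$$L^{(K_0)}\le\tfrac N2|\Delta|_I^2+o_P(t)=o_P(t),\qquad L^{(K)}\ge L_N(F_{s_N})=(a+o_P(1))t.\tag{15}$$

If $a>\mathsf h_0$, level $K$ is therefore strictly preferred to level $K_0$ with probability tending to one. Step 1 and (13) rule out underestimation, so $\mathbb Q_N(\widehat K_N>K_0)\to1$. This completes Theorem 4(b).

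Apply (13) to $\{\check K_N>K_0\}$ and let $a\downarrow\mathsf h_0$ and $\eta\downarrow0$. This gives Theorem 4(c), which applies in particular to both versions of DSC. With (12) and Theorem 3(a), it proves Theorem 3(b). ∎

**Comparison with BIC.** Use Step 5 with $t=\log N$ and $a>\frac12\dim\theta$. By item 1 of Step 3 and Theorem 1 with $K=K_0$, the first bound in (15) also holds for the MLE over $\mathcal O_{K_0}$, after enlarging $R$. The second holds for the MLE over $\mathcal O_{K_0+1}$. So BIC rejects $K_0$ with $\mathbb Q_N$-probability tending to one. By (13), its error probability under $\mathbb P_0$ is at least $N^{-(\dim\theta)/2-o(1)}$.

### C.6 Proof of Theorem 3(c)

Sufficiency follows from part (a). We prove that both conditions in (2) are necessary.

**Case 1: $\omega_N$ is bounded along a subsequence.** Take $G_0\in\mathcal E_1$. By part (a), there is $c'>0$ such that $\mathbb P_0(\widehat K_N>1)\le e^{-c'N}$ eventually along this subsequence. For small fixed $s$, the measure $F_s\in\mathcal E_2$ of Step 5 has $\mathrm{KL}(p_{F_s}\|p_0)<c'$. By (14), DSC is inconsistent at $F_s$.

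**Case 2: $\omega_N\ge\epsilon N/\log\log N$ along a subsequence, for some $\epsilon>0$.** Likelihood ratios are invariant under affine changes of $z$. Choose coordinates in which the two points in the definition of wideness are $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(0,\mathrm{Id}+e_1e_1^\top)$.

Let $G_0$ give equal weights to $\mathcal N(\pm\beta e_2,\mathrm{Id})$. Take $\beta>0$ so small that these two points and $\mathcal N(\beta e_2,\mathrm{Id}+e_1e_1^\top)$ are interior, and that $\mathsf h_0<10^{-3}\epsilon$. We will show that
$$\mathbb P_0\big(L_N(\widehat G_N)\ge10^{-3}\log\log N\big)\to1.\tag{16}$$
By (9) and (10), level $K$ is then strictly preferred to the true level $2$, with probability tending to one along the subsequence.

*Construction.* Let $\varphi$ be the standard normal density on $\mathbb R$, and put $\varrho(z)=\mathcal N(z;\beta e_2,\mathrm{Id})/p_0(z)$. This function does not depend on $z_1$, and $1\le P_0\varrho^2\le2$. Under $p_0$, the coordinate $z_1$ is standard normal and independent of the others.

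Let $J=\lfloor(\log N)^{1/12}\rfloor$. For $j\in[J]$, let $n_j$ be the normal density with mean $jJ^4$ and variance $J^6$. Put $b_j=\int\sqrt{\varphi n_j}\le\sqrt{2/J^3}$. The density $\psi_j=\sqrt{\varphi n_j}/b_j$ is normal, with mean $jJ^4/(1+J^6)$ and variance $2/(1+J^{-6})$. These tend to $0$ and $2$, uniformly in $j$.

Replace the first marginal of $\mathcal N(\beta e_2,\mathrm{Id})$ by $\psi_j$, and call the resulting parameter $\theta_j$. It belongs to $\Theta$ for large $N$. With $\alpha^2=(\log J)/(4N)$, define
$$\Pi_j=(1-\alpha b_j)G_0+\alpha b_j\delta_{\theta_j}\in\mathcal O_K.$$
Then $p_{\Pi_j}/p_0=1+\alpha f_j$, where $f_j=\varrho\sqrt{n_j(z_1)/\varphi(z_1)}-b_j$.

*The average alternative is close to the null.* We have
$$P_0(f_jf_k)\le2\int\sqrt{n_jn_k}=2e^{-(j-k)^2J^2/8}.$$
Let $\bar{\mathbb Q}$ be the average of the $J$ sample laws $\mathbb P_{\Pi_j}$. Then
$$\mathbb E_0\Big(\frac{d\bar{\mathbb Q}}{d\mathbb P_0}\Big)^2=\frac1{J^2}\sum_{j,k}\big(1+\alpha^2P_0(f_jf_k)\big)^N\le J^{-1/2}+\exp\big(\tfrac12e^{-J^2/8}\log J\big)\to1.$$
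Thus $\mathrm{TV}(\bar{\mathbb Q},\mathbb P_0)\to0$.

*Each alternative produces a large likelihood.* Let $B_j=\{|z_1-jJ^4|\le J^3\}$. On this set $|f_j|\le Ce^{J^{10}}=N^{o(1)}$, so $\alpha f_j\to0$ uniformly. Also $P_0(f_j^2\mathbf 1_{B_j})\ge0.68-o(1)$. For large $N$, therefore,
$$N\mathrm H^2(\Pi_j)\ge\big(\tfrac18-o(1)\big)N\alpha^2P_0(f_j^2\mathbf 1_{B_j})\ge\tfrac1{64}\log J\ge10^{-3}\log\log N.$$
Markov's inequality applied to $e^{-L_N(\Pi_j)/2}$ gives
$$\mathbb P_{\Pi_j}\big(L_N(\Pi_j)\le N\mathrm H^2(\Pi_j)\big)\le e^{-N\mathrm H^2(\Pi_j)/2}\to0,$$
uniformly in $j$. The event in (16) thus has probability tending to one under $\bar{\mathbb Q}$, and hence under $\mathbb P_0$. ∎

### C.7 Proof of Proposition 5

Write $\dot{\mathbf c}=\mathbf c-\mathbf c'$ and $\dot{\mathbf b}=\mathbf b-\mathbf b'$. The rule of [1] sets $\pi_*=\pi+\pi'$ and
$$\theta_*=\frac{\pi\theta+\pi'\theta'}{\pi_*}+\frac{\pi\pi'}{\pi_*^2}\big(0,\ \dot{\mathbf c}\dot{\mathbf c}^\top,\ \dot{\mathbf b}\dot{\mathbf c}^\top,\ 0,\ \dot{\mathbf b}\dot{\mathbf b}^\top\big).$$
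Its at most $K-1$ applications keep the atoms in a compact parameter set, which replaces $\bar\Theta$. For $\vartheta$ in that set,
$$\pi_*|\theta_*-\vartheta|\le C\big(\pi|\theta-\vartheta|+\pi'|\theta'-\vartheta|\big).\tag{17}$$

Repeat Section C.2 with $W_1(G_i,G_0)\le\epsilon_i$. In place of (4), an optimal coupling gives, for every $j$,
$$\sum_{\ell\in V_j}\pi_\ell=\pi_j^0+O(\epsilon_i),\qquad\sum_{\ell\in V_j}\pi_\ell|\theta_\ell-\vartheta_j|=O(\epsilon_i).$$
By (17), every node of type $j$ has $\pi|\theta-\vartheta_j|=O(\epsilon_i)$, so its location tends to $\vartheta_j$. The induction in Step 2 of Section C.2 uses only this property and the cluster masses. Hence Theorem 1 holds for this rule with $W_1(G,G_0)$ in place of TV.

Fact C now gives $|\hat u|\le C\,\mathrm H(\widehat G_N)^{1/(2M)}$. In (11), replace $\mathrm H(\widehat G_N)\le r$ by $\mathrm H(\widehat G_N)\le r^{2M}$. By (5), this fails with probability at most $C(\log N)^C\exp(-cNr^{4M})$. Steps 1 and 2 of Section C.5 are otherwise unchanged, and $r^2\asymp1/\omega$ gives the stated bound. Excluding level $1$ only removes a wrong candidate. ∎
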